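# TASK GEOMETRY BEYOND HAAR: WHAT SIGNS, HEADS AND NATS BUY RESPONSE-BLIND ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The geometry–risk frontier describes positive attention rows when the hidden subspace is Haar distributed. We determine how far it moves when weights may be negative and tasks have structure. Our setting is response-blind prediction at the origin, with Gaussian keys, fixed dimension $d$ and $s$-Hölder links, $0<s\le1$. For every family of subspaces and no side information, the minimax risk of positive rows is determined, up to constants, by the convex hull of the subspaces' unit balls. For signed rows it is determined, up to logarithms, by their union. We also prove an entropy lower bound for every prior, which shows that signs cannot improve the Haar frontier. Finally, for the index $(1,t,\dots,t^{d-1})$ with uniform $t$, we find the joint frontier in context length, side information and number of quadratic-softmax heads, up to a factor $n^{o(1)}$. Here head parameters depend only on the side information and output coefficients are polynomially bounded. This frontier has $d$ branches. For $d\ge3$ and no side information, signs lower the effective dimension from $d$ to $2$, and $n^{1/(4s+4)+o(1)}$ heads are necessary and sufficient to realize that gain.

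## 1 INTRODUCTION

A softmax head averages responses with positive weights, but a layer of heads can also subtract one average from another. Can subtraction replace knowledge of a task's predictive subspace, and how many heads does it take?

*Task Geometry* (Anonymous, 2027) studies attention when each context has a fresh $r$-dimensional predictive subspace. It measures response-derived geometry against a frontier of Anonymous (2026), which gives the best risk available from $\mathcal I$ nats of side information. That frontier assumes one positive row and a Haar prior. A multi-head layer violates the first assumption, and a structured task distribution violates the second.

**Background and current contributions.** We keep the regression model, link class and information constraint of those papers. All results concern a point query, fixed dimension and weights that do not read the responses.

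**(1) Two counting laws.** Without side information, positive rows pay for the convex hull of the task subspaces' unit balls, while signed rows pay for their union (Theorem 1). The bounds are uniform over all families. They match up to constants for positive rows and up to logarithms for signed rows.

**(2) A converse for every prior.** If $\Delta$ nats about the subspace are missing at the target resolution, any signed row needs at least a constant times $e^{\Delta/r}$ times the known-subspace sample size (Theorem 2). The Haar frontier attains this bound, so signs and extra heads cannot improve it.

**(3) A frontier in the number of heads.** For discounted sums with an unknown discount factor, Theorem 3 gives matching exponents for every head count and information budget. Its lower bound allows arbitrary precisions and polynomially large cancelling coefficients, chosen from the side information.

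## 2 ROWS, HEADS AND TASK FAMILIES

A task is a projector $P=BB^\top\in\mathrm{Gr}(d,r)$, $1\le r<d$, together with a link $g$. The context is

$$X_i\sim N(0,I_d),\qquad Y_i=g(B^\top X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2),\qquad i\le n,$$

with independent draws and $\sigma>0$. The target is $g(0)$.

The class $\mathcal G$ consists of links bounded by $G$, $s$-Hölder with constant $L$, and satisfying $s_r(\Gamma_g)\ge\gamma$. Here $\Gamma_g=\mathbb E[g(Z)(ZZ^\top-I_r)]$ for $Z\sim N(0,I_r)$, and $s_r$ is the smallest singular value. We allow $0\le\gamma\le\kappa_{r,s}\min(L,G)$, where $\kappa_{r,s}I_r$ is the matrix $\Gamma$ of $\min(|z|^s,1)$. Our lower bounds therefore hold even when the response channel is open.

**Side information.** Let $\pi$ be a prior with support $\Theta\subset\mathrm{Gr}(d,r)$. The variable $T$ collects the geometry signal and any public randomness. Its law depends on the task only through $P$. It is independent of the keys and noise, and $I(P;T)\le\mathcal I$ under $\pi$.

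**Three classes of rows.** Every predictor has the form $\widehat f=a_0+\sum_i a_iY_i$.

- In the *signed* class $\mathcal A_\pm$, the coefficients are arbitrary real measurable functions of $(T,X_{1:n})$.
- The *positive* class $\mathcal A_+$ also requires $a_i\ge0$ for $i\ge1$ and $\sum_{i\ge1}a_i=1$.
- The *$H$-head* class $\mathcal A_H$ consists of the rows

$$a_i=\sum_{j=1}^H c_j\,\frac{e^{-X_i^\top A_jX_i/2}}{\sum_l e^{-X_l^\top A_jX_l/2}},\qquad A_j\succeq0,\qquad \sum_j|c_j|\le n^2, \tag{1}$$

where $a_0,c_j,A_j$ are functions of $T$.

We write

$$\mathfrak R_n(\mathcal A,\pi,\mathcal I)=\inf_{I(P;T)\le\mathcal I}\ \inf_{\widehat f\in\mathcal A}\ \sup_{P\in\Theta,\ g\in\mathcal G}\mathbb E\{\widehat f-g(0)\}^2,$$

and $\mathfrak R_n(\mathcal A,\Theta)$ for the same risk without a signal. Unless stated otherwise, constants depend only on $(d,r,s,L,G,\gamma,\sigma)$.

## 3 BACKGROUND: THE HAAR FRONTIER

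Theorem 1 of Anonymous (2027), attributed there to Anonymous (2026), states that for large $n$

$$\mathfrak R_n(\mathcal A_+,\mathrm{Haar},\mathcal I)\asymp\max\Big\{n^{-2s/(2s+r)},\ \big(ne^{\mathcal I/r}\big)^{-2s/(2s+d)}\Big\}. \tag{2}$$

There are two branches, and each nat multiplies the effective context length by $e^{1/r}$ until they meet. Our proofs do not use (2).

## 4 WHAT SIGNS BUY

Let
$$\mathcal K=\bigcup_{P\in\Theta}\{\xi\in\operatorname{range}P:|\xi|\le1\}.$$
For a bounded set $E$, let $N(E,h)$ count the cubes of the grid $h\mathbb Z^d$ that meet $E$, and put

$$\rho_n(E)=\inf_{0<h\le1}\Big\{h^{2s}+\frac{N(E,h)}n\Big\}.$$

**Theorem 1 (Hull and union).** *For every nonempty $\Theta\subset\mathrm{Gr}(d,r)$ and $n\ge2$, with constants independent of $\Theta$,*

$$\mathfrak R_n(\mathcal A_+,\Theta)\asymp\rho_n(\operatorname{conv}\mathcal K),$$

$$c\,\rho_n(\mathcal K)\le\mathfrak R_n(\mathcal A_\pm,\Theta)\le C(\log n)^{d/2}\rho_n(\mathcal K).$$

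*One quadratic-softmax head attains the first rate.* (Proof: Appendix B.)

A row with bias $h^s$ must pass the frequencies in $\mathcal K/h$, up to a constant rescaling. Each unit cell of frequencies costs variance $1/n$. A positive row that passes several frequencies accurately also passes their sum, which forces it to pay for the hull.

**Effective dimensions.** For fixed $\Theta$, the positive rate is $n^{-2s/(2s+k)}$ with $k=\dim\operatorname{span}\mathcal K$. If $\mathcal K$ has Minkowski dimension $D$, the signed rate is $n^{-2s/(2s+D)+o(1)}$. For example, rank-one tasks with $q$-sparse directions have $k=d$ and $D=q$.

**Rank two meets the Kakeya problem.** Suppose that for each unit $v\in\mathbb R^{d-1}$, the family contains the plane spanned by $(v,0)$ and some $(b_v,1)$ with $|b_v|\le1$. The closure $E$ of $\bigcup_v(b_v+[0,1]v)$ is a Kakeya set. The closure of $\mathcal K$ contains $\{a(x,1):x\in E,\ 1/6\le a\le1/3\}$, a bi-Lipschitz copy of $E\times[0,1]$.

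Kakeya sets in $\mathbb R^2$ and $\mathbb R^3$ have full Hausdorff, hence Minkowski, dimension (Davies, 1971; Wang & Zahl, 2025). For $d=3,4$, therefore, no choice of the $b_v$ lets signed rows beat the ambient exponent. For $d\ge5$, the Kakeya conjecture would give the same conclusion.

**Adding information.** Let $[P]_h$ be the cube of $h\mathbb Z^{d\times d}$ containing $P$, and let $\mathrm{Ent}_\pi(h)$ be its Shannon entropy.

**Theorem 2 (Entropy converse).** *Let $\pi$ be any prior and $0<h\le1$. If a signed row using at most $\mathcal I$ nats has worst-case risk at most $h^{2s}$, then*

$$n\ \ge\ c\,h^{-(2s+r)}\exp\Big\{\frac{(\mathrm{Ent}_\pi(h)-\mathcal I)_+}{r}\Big\}.$$

*The constant does not depend on $\pi$.* (Proof: Appendix C.)

**Corollary 1 (Signs do not help under Haar).** *Formula (2) remains true with $\mathcal A_+$ replaced by $\mathcal A_\pm$, or by $\mathcal A_H$ for any $H\ge1$.* (Proof: Appendix C.)

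Missing information is thus as cheap under the Haar prior as it can be under any prior. It can be far more expensive elsewhere. For positive rows on the $d$ coordinate axes, withholding $\log d$ nats changes the intrinsic rate into the ambient one.

## 5 WHAT HEADS BUY

Consider the rank-one *discount family*, with direction proportional to

$$\theta(t)=(1,t,\dots,t^{d-1}),\qquad t\sim\mathrm{Unif}[0,1].$$

The response depends on a discounted sum of the inputs, with a fresh discount factor in each context. Call this prior $\pi_{\rm disc}$ and define

$$\rho_n(H,\mathcal I)=\max\left\{n^{-\frac{2s}{2s+1}},\ \max_{2\le k\le d}\left[\frac{H}{n\,(He^{\mathcal I})^{k(k-1)/2}}\right]^{\frac{2s}{2s+k}}\right\}. \tag{3}$$

**Theorem 3 (Heads–information–risk frontier).** *For every $\epsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, all integers $H\ge1$ and all $\mathcal I\ge0$,*

$$c(\log n)^{-(2d+1)}\rho_n(H,\mathcal I)\ \le\ \mathfrak R_n(\mathcal A_H,\pi_{\rm disc},\mathcal I)\ \le\ n^\epsilon\rho_n(H,\mathcal I).$$

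(Proof: Appendix D.)

**The signed rate needs polynomially many heads.** Let $d\ge3$ and $\mathcal I=0$. Unrestricted signed rows have effective dimension $2$, while $n^{o(1)}$ heads still have effective dimension $d$. The exponent of the $k=2$ branch is first reached at $H=n^{1/(4s+4)+o(1)}$. Every signed row is a linear combination of two positive rows, so this cost comes from the form (1) of the heads.

**The first nats are worth more.** With one head, each initial nat multiplies the effective context length by $e^{d(d-1)/2}$, compared with $e$ under the rank-one Haar prior. As $\mathcal I$ grows, the frontier passes through all $d$ branches.

**Why the frontier has this form.** The signal confines $t$ to an interval of length $\ell=e^{-\mathcal I}$. The number of frequency cells that $H$ heads then pay for is

$$M(h,\ell,H)=\frac1h\max\Big(1,\frac\ell h\Big)\prod_{j=2}^{d-1}\max\Big(1,\frac{(\ell/H)^j}h\Big). \tag{4}$$

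Information shortens the arc. Heads cut it into flatter pieces, which reduces the factors with $j\ge2$ but leaves its length unchanged. The ratios inside the maxima decrease, so their contribution is the largest of their partial products. Solving $M=nh^{2s}$ then gives $h^{2s}=\rho_n(H,\mathcal I)$.

The lower bound must exclude cancellations that could carve out a thinner set. We show that a head's mean frequency response is, up to a negligible error, analytic under separate dilations of its eigen-coordinates. Each head can therefore create fine structure near only boundedly many points of the curve.

## 6 RELATED WORK

**Linear estimation.** Lower bounds for linear estimators through averages of hard functions are classical (Donoho & Johnstone, 1998; Cai & Low, 2004). Hayakawa & Suzuki (2020) use this principle to separate them from neural networks, and Lemma A.2 is a conditional version of it. The coordinate-axis example has precedents in additive regression, where one-dimensional rates are attainable (Stone, 1985) but leaf-averaging trees miss them (Tan et al., 2022). Theorem 1 treats arbitrary families uniformly.

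**Response-aware prediction.** Pointwise estimation with an unknown index is studied by Lepski & Serdyukova (2014) and Serdyukova (2026). The comparison selector of Anonymous (2027) reaches the intrinsic rate, up to a logarithm, on every family considered here. Our lower bounds quantify its advantage over response-blind rows.

**Heads and harmonic analysis.** Ye et al. (2025) subtract attention maps, and Amsel et al. (2024) prove head lower bounds under rank constraints. Our precisions have no rank constraint. The boxes in Appendix D are the planks familiar from Fourier analysis on cones (Wolff, 2000). The construction discretizes a Calderón formula of shearlet type (Kutyniok & Labate, 2009), with atoms made of centred Gaussians.

## 7 LIMITATIONS

We do not track the dependence of constants on $d$. The signed bounds in Theorem 1 differ by a logarithmic factor, and Theorem 3 determines exponents only. Its lower bound does not cover superpolynomial coefficients, key-dependent head parameters, off-centre heads or further layers. The dependence on $H$ for general task families remains open.

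## 8 CONCLUSION

The Haar frontier cannot be improved by any response-blind signed row. On structured families, signs can remove the whole gap between ambient and intrinsic exponents. On the discount family their benefit requires polynomially many heads of the form (1), and (3) gives the exchange rate between heads and information.

## A NOTATION AND THREE LEMMAS

Write $f(x)=g(B^\top x)$ and $\widehat k(\xi)=\int k(x)e^{i\xi\cdot x}dx$. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density and $\varphi=\varphi_I$. For a row, put
$$|a|^2=\sum_{i\ge1}a_i^2,\qquad \alpha(\xi)=\sum_{i\ge1}a_i\cos(\xi\cdot X_i).$$

**Lemma A.1.** *Suppose a signed row has worst-case risk at most $R$. For $P\in\Theta$, $0<h\le1$ and $\xi\in\operatorname{range}P$ with $|\xi|\le1/h$,*

$$\mathbb E_P|a|^2\le R/\sigma^2,\qquad \mathbb E_P(1-\alpha(\xi))^2\le CRh^{-2s}.$$

*Proof.* The noise contributes $\sigma^2\mathbb E_P|a|^2$ to the risk, which gives the first bound.

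For the second, put $g_0(z)=(1-c)\min(L,G)\{\min(|z|^s,2)-1\}$. The difference $\min(|z|^s,2)-\min(|z|^s,1)$ is nonconstant and nondecreasing in $|z|$, so it has positive covariance with $|Z|^2$. For small $c$, the link $g_0$ therefore satisfies all three constraints of $\mathcal G$ strictly.

The function $h^s\cos(\xi\cdot Bz)$ is bounded by one and has Hölder constant at most two. Hence $g_0+c'h^s\cos(\xi\cdot Bz)\in\mathcal G$ for a fixed small $c'$. Use the same keys, noise and signal for both links. The two prediction errors differ by $c'h^s(\alpha(\xi)-1)$, whose second moment is thus at most $4R$. □

**Lemma A.2.** *Let $(\xi,T)$ be independent of the keys. Call a unit grid cube light if its probability of containing $\xi$, given $T$, is at most $1/M$. The probability $q$ that $\xi$ lies in a light cube satisfies*

$$q\le2\,\mathbb E(1-\alpha(\xi))^2+Cn\,\mathbb E|a|^2/M.$$

*Proof.* Let $\mathcal L$ be this event and put $F_T(x)=\mathbb E[1_{\mathcal L}\cos(\xi\cdot x)\mid T]$. For standard Gaussian $X$ and fixed $\xi,\xi'$,
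$$\mathbb E\cos(\xi\cdot X)\cos(\xi'\cdot X)=\tfrac12\big(e^{-|\xi-\xi'|^2/2}+e^{-|\xi+\xi'|^2/2}\big).$$
Summing over light cubes gives $\mathbb EF_T(X)^2\le Cq/M$. By Cauchy–Schwarz,

$$q=\mathbb E[1_{\mathcal L}(1-\alpha(\xi))]+\mathbb E\sum_ia_iF_T(X_i)\le\sqrt{q\,\mathbb E(1-\alpha(\xi))^2}+\sqrt{Cnq\,\mathbb E|a|^2/M}.$$

Divide by $\sqrt q$ and square. □

For $0\prec\Sigma\preceq I$, let $W_\Sigma=\varphi_\Sigma/\varphi$. The head with precision $\Sigma^{-1}-I$ has weights proportional to $W_\Sigma(X_i)$. We call $\Sigma$ its *covariance*. Gaussian integration and $\Sigma^{-1}+\Sigma'^{-1}-I\succeq(\Sigma^{-1}+\Sigma'^{-1})/2$ give

$$\mathbb E\,W_\Sigma W_{\Sigma'}\le2^{d/2}\det(\Sigma+\Sigma')^{-1/2}. \tag{A.1}$$

**Lemma A.3.** *Let $\widehat f_j$ be heads with covariances $\Sigma_j$ such that $\det\Sigma_j^{-1/2}\le v\le n$. Put $\bar f_j=\int f\varphi_{\Sigma_j}$ and $\overline W=\sum_j|c_j|W_{\Sigma_j}$. Then*

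$$\Big\|\sum_jc_j(\widehat f_j-\bar f_j)\Big\|_2\le C\Big(\frac{\|\overline W\|_2}{\sqrt n}+\frac vn\sum_j|c_j|\Big).$$

*Proof.* Write $\widehat f_j-\bar f_j=N_j/S_j=N_j+(1-S_j)N_j/S_j$, where
$$N_j=\frac1n\sum_iW_{\Sigma_j}(X_i)(Y_i-\bar f_j),\qquad S_j=\frac1n\sum_iW_{\Sigma_j}(X_i).$$
The sum $\sum_jc_jN_j$ averages independent centred terms bounded by $\overline W(X_i)(2G+|\varepsilon_i|)$. This gives the first term.

Since $0\le W_{\Sigma_j}\le v$ and $\mathbb EW_{\Sigma_j}=1$, expanding fourth moments gives $\|N_j\|_4+\|1-S_j\|_4\le C\sqrt{v/n}$. On $\{S_j\ge1/2\}$ the remainder thus has $L^2$ norm at most $Cv/n$. The complementary event has probability at most $C(v/n)^2$. On it, the remainder has second moment at most $4G^2+\sigma^2$ given the keys. □

## B PROOF OF THEOREM 1

### B.1 Lower bounds

Let a row have worst-case risk $R$. Choose one point of $\mathcal K/h$ in each unit cube meeting that set, and let $\xi$ be uniform on these points. There is no signal, so the law of the row does not depend on $P$. Lemmas A.1 and A.2 with $M=N(\mathcal K,h)$ give

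$$1\le C_0Rh^{-2s}+C_0nR/N(\mathcal K,h).$$

If $2C_0R\le1$, take $h^{2s}=2C_0R$. Then $N(\mathcal K,h)/n\le2C_0R$, so $\rho_n(\mathcal K)\le4C_0R$. Otherwise use $\rho_n(\mathcal K)\le C$.

Now let the row be positive. By Carathéodory's theorem, each $\xi\in\operatorname{conv}\mathcal K/h$ is a sum of $d+1$ points $\xi_l$ of the star-shaped set $\mathcal K/h$. The inequality $1-\cos(\sum_lx_l)\le(d+1)\sum_l(1-\cos x_l)$ yields
$$0\le1-\alpha(\xi)\le(d+1)\sum_l(1-\alpha(\xi_l)).$$
The second bound of Lemma A.1 therefore holds throughout $\operatorname{conv}\mathcal K/h$, and the preceding argument applies to the hull.

### B.2 The positive upper bound

By John's theorem, $\operatorname{conv}\mathcal K/h+\{|\xi|\le1\}$ lies in an ellipsoid $\{\xi^\top\Sigma\xi\le1\}$ of comparable volume. Thus
$$\Sigma\preceq I,\qquad \det\Sigma^{-1/2}\le CN(\operatorname{conv}\mathcal K,h),\qquad B^\top\Sigma B\preceq h^2I_r\quad(BB^\top\in\Theta).$$
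The head with covariance $\Sigma$ has $|\bar f-g(0)|\le Lr^{s/2}h^s$. If $\det\Sigma^{-1/2}\le n$, Lemma A.3 gives the required risk bound. Otherwise use the bound $4G^2+\sigma^2$ on the risk of any head.

### B.3 The signed upper bound

Fix a smooth even function $\chi$, supported in the unit ball, with $\chi(0)=1$. Let $\Omega$ be the $b$-neighbourhood of $\mathcal K/h$, where $b^2=2(d+1)\log(e/h)$. Define a real function $k$ by $\widehat k(\xi)=\chi(h\xi)1_\Omega(\xi)$, and set

$$\widehat f=\frac{(2\pi)^{d/2}}n\sum_ik(X_i)Y_i.$$

By Plancherel's theorem, the variance is at most $C|\Omega|/n\le Cb^dN(\mathcal K,h)/n$. With $F(x)=f(x)e^{-|x|^2/2}$, the mean is
$$(2\pi)^{-d}\int_\Omega\chi(h\xi)\widehat F(\xi)\,d\xi.$$

If $\Omega$ is replaced by $\mathbb R^d$, this is a mollification of the Hölder function $F$ at scale $h$, and equals $g(0)+O(h^s)$. Since $f$ depends only on $Px$, we have $|\widehat F(\xi)|\le Ce^{-|(I-P)\xi|^2/2}$. If $|\xi|\le1/h$ and $\xi\notin\Omega$, then $|(I-P)\xi|\ge b$. The omitted integral is therefore at most $Ch^{-d}e^{-b^2/2}\le Ch$.

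Finally, $N(\mathcal K,h)\ge c/h$, so a nearly minimizing $h$ is at least $c/n$. Hence $b^d\le C(\log n)^{d/2}$. □

## C PROOFS OF THEOREM 2 AND COROLLARY 1

**Few cubes carry most frequencies.** Fix $\lambda\ge1$ with $w=\lambda h\le1$. Given $(P,T)$, draw $\xi$ uniformly from the ball of radius $1/w$ in $\operatorname{range}P$. Put $M=nw^{2s}$. By Lemmas A.1 and A.2, $\xi$ lies in a light cube with probability at most $C\lambda^{-2s}$.

For each $T$, at most $M$ cubes are not light. Call these *heavy*. Call a projector *served* if heavy cubes cover at least half of its ball. By Markov's inequality, $P$ is served with probability at least $1-C\lambda^{-2s}$.

**Few projectors are served.** Fix $T$ and a served $P$. Draw $r$ independent points from its ball. With probability at least $2^{-r-1}$, they all lie in heavy cubes and form a matrix $\Xi$ with $s_r(\Xi)\ge c/w$. Any given $r$-tuple of cubes has probability at most $Cw^{r^2}$. Thus at least $cw^{-r^2}$ tuples of heavy cubes contain such a matrix for $P$.

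If $P$ and $P'$ share a tuple, then $\|(I-P')\Xi\|\le C$, so $\|P-P'\|\le Cw$. There are at most $M^r$ tuples. Double counting shows that served projectors occupy at most $C(Mw^r)^r$ cells of side $w$.

**From lists to entropy.** Put $z=nh^{2s+r}$ and refine to cells of side $h$. We obtain a list, determined by $T$, of at most $C\lambda^Cz^r$ cells. It contains $[P]_h$ with probability at least $1-C\lambda^{-2s}$.

For a large constant $\lambda_0$ the list is sometimes nonempty, so $z\ge c$. If $\lambda_0h>1$, this inequality is immediate. For $\lambda>1/h$, the list of all cells meeting the Grassmannian then obeys the same size bound.

Let $J$ be the least $j\ge0$ whose list at $\lambda=2^j$ contains $[P]_h$. Since $\mathbb P(J>j)\le C2^{-2sj}$, both the mean and the entropy of $J$ are bounded. Encoding $J$ and then the position in its list gives
$$\mathrm{Ent}([P]_h\mid T)\le r\log z+C.$$
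The left side is at least $(\mathrm{Ent}_\pi(h)-\mathcal I)_+$, which proves Theorem 2. □

*Proof of Corollary 1.* Each cell has Haar mass at most $Ch^{r(d-r)}$. Thus $\mathrm{Ent}_\pi(h)\ge r(d-r)\log(1/h)-C$, and Theorem 2 gives both branches of (2) as lower bounds.

For the upper bound, partition the Grassmannian into at most $e^{\mathcal I}$ sets of diameter at most $\delta=Ce^{-\mathcal I/(r(d-r))}$, and let $T$ name the set containing $P$. Each set has $N(\operatorname{conv}\mathcal K,h)\le Ch^{-r}\max(1,\delta/h)^{d-r}$. Apply the one-head bound of Theorem 1. □

## D PROOF OF THEOREM 3

Throughout, $n$ is large, $\Lambda=\log n$ and $\ell=e^{-\mathcal I}$. Coordinates of $\mathbb R^d$ are indexed from zero.

### D.1 Analyticity of one head

The *mean kernel* of a head is $k_A(x)=n\varphi(x)\mathbb E[a_1\mid X_1=x]$. Explicitly,

$$k_A(x)=n\varphi(x)\psi(x^\top Ax),\qquad \psi(u)=\mathbb E\Big[\Big(1+\sum_{l=2}^ne^{(u-Q_l)/2}\Big)^{-1}\Big],\qquad Q_l=X_l^\top AX_l.$$

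**Lemma D.1.** *Let $A\succeq0$ be diagonal and $\xi\in\mathbb R^d$. Consider complex diagonal matrices $D$ and complex vectors $\zeta$ with $\|D-I\|<c/\Lambda$ and $|\zeta|<2$. On this domain there is a holomorphic function, bounded by $Cn$, that is within $n^{-3}$ of $\widehat k_A(D\xi+\zeta)$ at real arguments. The constants do not depend on $A$ or $\xi$.*

*Proof.* We first approximate $\psi$ by a function that is holomorphic and bounded by one on the disc $|u-u_0|\le3cu_0/\Lambda$, for each $u_0\ge0$. The constant $C_1$ below is chosen large first, and then $c$ is chosen small.

*Small $u_0$.* Suppose $u_0\le C_1\Lambda$. Then $|\operatorname{Im}u|<\pi$ on the disc. Every exponential in the definition of $\psi$ has positive real part, so $\psi$ itself works.

*Large $u_0$.* Suppose $u_0>C_1\Lambda$. Let $V_l$ be independent copies of twice the logarithm of a unit exponential variable, and put $F(u)=\mathbb P(Q_2\le u)$. The Gumbel-max representation of softmax gives

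$$\psi(u)=\mathbb P\big(u+V_1<Q_l+V_l\text{ for all }l\ge2\big)=\mathbb E\big(1-\mathbb E[F(u+V_1-V_2)\mid V_1]\big)^{n-1}.$$

Clip every $V_l$ to $[-12\Lambda,12\Lambda]$ and call the resulting function $\bar\psi$. A union bound gives $|\psi-\bar\psi|\le2n^{-5}$ on the real line.

The formula
$$F(z)=(z/2\pi)^{d/2}\int_{x^\top Ax\le1}e^{-z|x|^2/2}dx$$
extends $F$ holomorphically to $\operatorname{Re}z>0$. For $|z-u_0|\le u_0/2$ it gives $|F(z)|\le3^{d/2}F(u_0/2)\le3^{d/2}F(u_0)$. By Cauchy's estimate, $|F(z)-F(u_0)|\le F(u_0)$ whenever $|z-u_0|\le c_du_0$. Hence $|1-F(z)|\le1$ there. Our choice of $C_1$ and $c$ places every argument of $F$ in $\bar\psi$ in this region. Thus $\bar\psi$ works.

*The Fourier transform.* For real $D$ and $\zeta$, a change of variables gives

$$\widehat k_A(D\xi+\zeta)=\frac n{\det D}\int\varphi(D^{-1}y)\,\psi(y^\top D^{-1}AD^{-1}y)\,e^{i\xi\cdot y+i\zeta\cdot D^{-1}y}\,dy.$$

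Since $A$ is diagonal and nonnegative, the argument of $\psi$ lies in the disc around $u_0=y^\top Ay$, even for complex $D$. Replace $\psi$ by $\bar\psi$ wherever $y^\top Ay>C_1\Lambda$. At real arguments this changes the value by at most $2n^{-4}$. The new integrand is holomorphic in $(D,\zeta)$ and dominated by $Ce^{-|y|^2/4+4|y|}$. □

### D.2 The lower bound

Let a row in $\mathcal A_H$ have worst-case risk $R$, and put $h^{2s}=C_2\Lambda R$ with $C_2$ large. We may assume $h\le1$, since $\rho_n(H,\mathcal I)\le1$. It suffices to prove

$$M(h,\ell,H)\le C\Lambda^{2d}nh^{2s}. \tag{D.1}$$

Indeed, $M$ decreases in $h$, so (D.1) implies $\rho_n(H,\mathcal I)\le C\Lambda^{2d}h^{2s}$.

The map from $t$ to its projector is bi-Lipschitz. Theorem 2 therefore gives $h^{-1}\max(1,\ell/h)\le Cnh^{2s}$. This proves (D.1) if $\ell/H\le\sqrt h$, and it also shows that $h\ge c/n$. From now on assume $\ell/H>\sqrt h$. In particular, $\mathcal I\le C\Lambda$.

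**Step 1: one kernel serves many tasks.** Let $k_T=\sum_jc_jk_{A_j}$. Then $\widehat k_T(\xi)=\mathbb E[\alpha(\xi)\mid T]$. Plancherel's theorem and Jensen's inequality give
$$\int\widehat k_T^2\le C\int k_T^2/\varphi\le Cn\,\mathbb E[|a|^2\mid T].$$
Define
$$\mathcal Z_T=\{t\in[0,1]:\widehat k_T(\theta(t)/h)\ge1/2\},$$
but declare it empty if $\int\widehat k_T^2>nh^{2s}$. By Lemma A.1 at scale $h/\sqrt d$ and Markov's inequality, $\mathbb P(t\notin\mathcal Z_T)\le1/\Lambda$.

Data processing for this event gives
$$\mathcal I\ge(1-1/\Lambda)\log\frac1{\mathbb E|\mathcal Z_T|}-\log2.$$
Since $\mathcal I\le C\Lambda$, we obtain $\mathbb E|\mathcal Z_T|\ge c\ell$. Fix a value of $T$ with $|\mathcal Z_T|\ge c\ell$ and drop the subscript. Then $\int\widehat k^2\le nh^{2s}$.

**Step 2: remove exceptional tasks.** Choose an orthonormal eigenbasis for each $A_j$. Each basis vector $e$ gives a nonzero polynomial $q(t)=e\cdot\theta(t)$. Together these polynomials have at most $d^2H$ complex roots. Put
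$$\delta=\frac{|\mathcal Z|}{4d^2H}\ge\frac{c\ell}H\ge ch.$$
Deleting the points within $\delta$ of a root removes at most half of $\mathcal Z$. The remainder contains at least $H$ points that are $\delta$-separated. At each such point, factoring $q$ gives

$$|q^{(i)}(t)|\le d!\,\delta^{-i}|q(t)|,\qquad 0\le i<d. \tag{D.2}$$

**Step 3: each remaining point forces a box of frequencies.** Fix one of these points $t$. For $z$ in the closed unit polydisc of $\mathbb C^d$, put

$$\xi(z)=\frac1h\Big[\theta(t)+\eta\sum_{i=0}^{d-1}z_i\max(\delta^i,h)\,\theta^{(i)}(t)\Big],\qquad \eta=c'/\Lambda.$$

In the eigenbasis of any head, we can write $\xi(z)=D(z)\xi(0)+\zeta(z)$. Here $D(z)$ is diagonal with entries
$$1+\eta\sum_{i:\,\delta^i\ge h}z_i\delta^i\,q^{(i)}(t)/q(t),$$
and $\zeta(z)=\eta\sum_{i:\,\delta^i<h}z_i\theta^{(i)}(t)$. By (D.2), Lemma D.1 applies when $c'$ is small.

Sum over the heads, using $\sum|c_j|\le n^2$. For real $z$, the function $\widehat k(\xi(z))$ is within $1/n$ of a function that is holomorphic and bounded by $Cn^3$ on the polydisc. Truncating its Taylor series gives a polynomial $\Phi$, of degree $O(\Lambda)$ in each variable, within $2/n$ of $\widehat k(\xi(z))$ on $\mathcal Q=[-1/2,1/2]^d$. In particular, $|\Phi(0)|\ge1/4$.

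Orthonormal Legendre polynomials are uniformly bounded at the midpoint of their interval. Expanding $\Phi$ in their tensor products gives $|\Phi(0)|^2\le C\Lambda^d\int_{\mathcal Q}|\Phi|^2$. The vectors $\theta^{(i)}(t)$ have determinant $\prod_ii!$, so

$$\int_{\xi(\mathcal Q)}\widehat k^2\ge c\Lambda^{-2d}\prod_{i=0}^{d-1}\max(\delta^i/h,1).$$

**Step 4: add the boxes.** On the box at $t$,
$$\frac{\xi_1}{\xi_0}=t+\frac{\eta z_1\max(\delta,h)}{1+\eta z_0},$$
which is within $\delta/3$ of $t$. The $H$ boxes are therefore disjoint, and

$$nh^{2s}\ge c\Lambda^{-2d}H\prod_{i=0}^{d-1}\max(\delta^i/h,1)\ge c\Lambda^{-2d}M(h,\ell,H).$$

This is (D.1). □

### D.3 The upper bound

Let $h^{2s}=\rho:=\rho_n(H,\mathcal I)$. Then $M(h,\ell,H)=n\rho$, $h\ge1/n$ and $\rho\le n^{-2s/(2s+d)}$. Put $\lambda=n^{\epsilon'}$ for a small $\epsilon'>0$. Constants may now depend on $\epsilon'$, but exponents written $O(1)$ depend only on $d$. We construct a row with risk at most $\lambda^{O(1)}\rho$, which suffices.

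The signal names one of $\lfloor e^{\mathcal I}\rfloor$ equal intervals containing $t$. Call it $J$, so that $|J|\le2\ell$. Define linear forms
$$\Delta_j^\tau(\xi)=\sum_{i\le j}\binom ji(-\tau)^{j-i}\xi_i,\qquad\text{so that}\qquad \Delta_j^\tau(\omega\theta(t))=\omega(t-\tau)^j.$$
For a width $0<\delta\le1$, define $\Sigma_\tau$ by

$$\xi^\top\Sigma_\tau\xi=\sum_{j=0}^{d-1}\min(h^2\delta^{-2j},1)\,\Delta_j^\tau(\xi)^2.$$

The forms are unit triangular, so $v:=\det\Sigma_\tau^{-1/2}=\prod_{j=0}^{d-1}\max(\delta^j/h,1)$.

Let $H'=\min(H\lambda^{-4},\ell/h)$. If $H'\le1$, use one head with covariance $c\Sigma_\tau$, taking $\tau\in J$ and $\delta=\ell$. Its mean $\bar f$ is within $Ch^s$ of $g(0)$, and $v=M(h,\ell,1)\le\lambda^{O(1)}n\rho$. Lemma A.3 finishes this case.

Otherwise take $\delta=\ell/H'\ge h$. Then

$$H'v=M(h,\ell,H')\le\lambda^{O(1)}n\rho. \tag{D.3}$$

**The heads.** Fix an integer $p\ge4/\epsilon'$ and put $m=(d+1)p+2$. Consider the scales, widths and centres
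$$u\in e^{\mathbb Z/\lambda},\qquad \delta_u=\max(\delta/\lambda,\lambda\sqrt u),\qquad \tau\in(\delta_u/\lambda)\mathbb Z.$$
Retain a pair $(u,\tau)$ if $(h/\lambda)^2\le u\le\lambda^{-4}$ and $\operatorname{dist}(\tau,J)\le\lambda\delta_u$. Retained centres lie in $[-1,2]$. Writing $\Delta_j=\Delta_j^\tau(\xi)$, define

$$b_{u,\tau}=(1-e^{-u\Delta_0^2})^m\,e^{-u\Delta_0^2-u\delta_u^{-2}\Delta_1^2},$$

$$\Pi_{u,\tau}=1-(1-e^{-E_{u,\tau}})^p,\qquad E_{u,\tau}=\lambda^{-1}\sum_{j=2}^{d-1}\min(u\delta_u^{-2j},1)\Delta_j^2.$$

The functions $b_{u,\tau}$ give an approximate partition of unity along the curve, and $\Pi_{u,\tau}$ localizes across it. Put

$$K=1-\Upsilon+\frac{\Upsilon}{\beta\lambda^2}\sum_{\rm retained}b_{u,\tau}\Pi_{u,\tau},\qquad \Upsilon=(1-e^{-\lambda^{-5}|\xi|^2})^p,$$

where
$$\beta=\int_0^\infty\!\!\int_{\mathbb R}(1-e^{-y})^me^{-y(1+z^2)}\,dz\,\frac{dy}y.$$

Expanding the powers gives $K(\xi)=\sum_jc_je^{-\xi^\top\Sigma_j\xi/2}$ with $|c_j|\le C$. We use the heads with covariances $\Sigma_j$ and coefficients $c_j$.

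There are $O(\lambda\Lambda)$ retained scales and $O(H'\lambda^2)$ centres per scale. For large $n$, the number of heads and $\sum|c_j|$ are therefore at most $H'\lambda^4\le\min(H,n^2)$. Every covariance is $O(1/\lambda)$ in norm, hence at most $I$.

For retained pairs and $0\le j<d$, we have $u\delta_u^{-2j}\ge\lambda^{-2d}\min(h^2\delta^{-2j},1)$. Each head arising from $(u,\tau)$ thus has covariance at least $\lambda^{-O(1)}\Sigma_\tau$. The $p$ heads arising from $1-\Upsilon$ satisfy the same bound for any $\tau\in J$. In particular, the row belongs to $\mathcal A_H$.

**Stochastic error.** Since $\delta\ge h$, testing both quadratic forms at $\theta(\tau)$ gives

$$\frac{\det(\Sigma_\tau+\Sigma_{\tau'})}{\det\Sigma_\tau}\ge1+\frac{\theta(\tau)^\top\Sigma_{\tau'}\theta(\tau)}{\theta(\tau)^\top\Sigma_\tau\theta(\tau)}\ge1+\frac{(\tau-\tau')^2}{\delta^2}.$$

By (A.1), the weight functions of two heads with centres $\tau,\tau'$ have inner product at most $\lambda^{O(1)}v/(1+|\tau-\tau'|/\delta)$. Centres at one scale are $\delta/\lambda^2$-separated. Summing within each scale, and using the triangle inequality across scales, gives $\|\overline W\|_2^2\le\lambda^{O(1)}H'v$.

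By (D.3), every $\det\Sigma_j^{-1/2}$ is at most $\lambda^{O(1)}v\le n$ when $\epsilon'$ is small. Lemma A.3 now yields
$$\mathbb E\Big(\sum_jc_j(\widehat f_j-\bar f_j)\Big)^2\le\lambda^{O(1)}\rho.$$

**Bias.** Fix $t\in J$ and write $f(x)=\tilde g(\theta(t)\cdot x)$. Since $|\theta(t)|\ge1$, the function $\tilde g$ obeys the same sup-norm and Hölder bounds as $g$. We have $\sum_jc_j\bar f_j=\int\tilde g\,d\mu$, where $\mu$ is the signed Gaussian mixture with $\widehat\mu(\omega)=K(\omega\theta(t))$. We claim that

$$\|\mu\|_{\rm TV}\le C\Lambda,\qquad |1-\widehat\mu(\omega)|\le C\lambda^{-p}(1+h^2\omega^2)^p. \tag{D.4}$$

Put $y=u\omega^2$ and $z=(t-\tau)/\delta_u$. On this line, $b_{u,\tau}=(1-e^{-y})^me^{-y(1+z^2)}$.

For the first claim, $(1-e^{-y})e^{-y(1+z^2)}$ is the transform of a difference of two centred Gaussian laws with variance ratio $1+(1+z^2)^{-1}$. Its total variation is at most $C/(1+z^2)$. All other factors are transforms of measures of bounded total variation. Summing over $z$, which has spacing $1/\lambda$, and over $O(\lambda\Lambda)$ scales proves the claim.

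For the second claim, note that $\widehat\mu(0)=1$, and let $\omega\ne0$. By Poisson summation, a Riemann sum of mesh $1/\lambda$ for a Schwartz function $F$ has error at most $C\lambda^{-p}\|F^{(p)}\|_1$. Apply this first in $z$ and then in $\log y$ to obtain
$$\lambda^{-2}\sum_{\text{all }(u,\tau)}b_{u,\tau}=\beta+O(\lambda^{-p}).$$

Since $1-K=\Upsilon\{1-(\beta\lambda^2)^{-1}\sum_{\rm retained}b\,\Pi\}$ and $0\le\Upsilon\le1$, it remains to control the discarded pairs and the factors $\Pi$.

- If $u<(h/\lambda)^2$, then $1\le(h^2\omega^2/(\lambda^2y))^p$.
- If $u>\lambda^{-4}$, then $\Upsilon\le(Cy/\lambda)^p$.
- If $\operatorname{dist}(\tau,J)>\lambda\delta_u$, then $1\le(z^2/\lambda^2)^p$.
- For a retained pair, $0\le1-\Pi_{u,\tau}\le(Cy(1+z^2)^d/\lambda)^p$.

In each case the error in the corresponding summand is at most
$$C\lambda^{-p}(1+h^2\omega^2)^p\ b_{u,\tau}\,(y^p+y^{-p})(1+z^2)^{dp}.$$
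Our choice of $m$ gives $b_{u,\tau}(y^p+y^{-p})(1+z^2)^{dp}\le Cye^{-y/4}/(1+z^2)$. The sum of this last expression over all pairs is $O(\lambda^2)$. This proves (D.4).

Finally, let $\nu=N(0,h^2)$, let $\boldsymbol\delta$ be the point mass at zero, and split
$$\mu-\boldsymbol\delta=(\mu-\boldsymbol\delta)*(\boldsymbol\delta-\nu)+(\mu-\boldsymbol\delta)*\nu.$$
Since $\|\tilde g-\tilde g*\nu\|_\infty\le Lh^s$, the first part contributes at most $C\Lambda h^s$ to the bias.

By (D.4) and Fourier inversion, the second part has density at most $C\lambda^{-p}/h\le Cn^{-3}$ in absolute value. It is a mixture of centred Gaussians with variances at most $d+1$ and total absolute coefficient at most $n^2+1$. Splitting at $|x|=n$ shows that its total variation is $O(n^{-2})$.

The squared bias is therefore $O(\Lambda^2\rho)$, and the total risk is at most $\lambda^{O(1)}\rho$. □
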